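# Uniform grids for measure-based diffusion kernels: the critical mesh is $n^{-1/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The measure-based Gaussian correlation (MGC) kernel separates the measure that describes the data from the points on which the diffusion is computed. These points can therefore form a uniform grid that is chosen without reference to the measure. In this paper, we determine how fine such a grid in $\mathbb R^n$ must be in order to reproduce the diffusion spectrum of every measure. In units of the kernel width, the critical mesh is $n^{-1/3}$, up to logarithmic factors. On finer grids, all the eigenvalues are accurate, uniformly over all compactly supported measures. On coarser grids, the error can be as large as possible: a measure whose first nontrivial eigenvalue is close to $0$ can have a grid eigenvalue close to $1$. In a fixed dimension, the worst error is exactly of first order in the mesh. The lower bounds are established by two geometric examples.

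**Keywords:** Diffusion maps; Measure-based kernel; Uniform grid; Spectral approximation; Gaussian mixtures

## 1. Introduction

Diffusion maps [6] represent data by the leading eigenvectors of a random walk. The eigenvalues of the walk determine how many coordinates are retained, and those close to one indicate clusters. Bermanis, Wolf and Averbuch [3] proposed a version of this method in which the data enter only through a measure. Their MGC kernel correlates two Gaussians with respect to this measure, and it can be evaluated on a separate set, called the kernel domain. In [3, Section 4.2], the kernel domain is a uniform grid whose size is chosen independently of the measure. This raises a question: which grids give the correct spectrum for all measures at once?

The closest earlier work is by Bermanis, Salhov, Wolf and Averbuch [2], who give a criterion on the grid resolution for approximating the steady states of the diffusion. General results on the spectral consistency of normalized kernels concern random samples. They rely on hypotheses such as a positive lower bound on the kernel [16], or doubling and Poincaré conditions on the measure [8]. The continuous MGC walk also appears as the proximal sampler [4], and its first nontrivial eigenvalue is the squared maximal correlation of a Gaussian channel [11]. To our knowledge, no grid estimate for the spectrum that is uniform in the measure was known. The obstacle is the normalization. It divides by a Gaussian mixture, and the reciprocal of such a mixture can vary arbitrarily fast.

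Three scales for the mesh $h$ suggest themselves. The grid integrates Gaussians accurately, and hence gives accurate degrees, once $h$ is a small multiple of $(\log n)^{-1/2}$ [12]. A grid cell is smaller than the kernel width when $h\ll n^{-1/2}$. In between lies $n^{-1/4}$, the reciprocal order of the largest Gaussian perimeter of a convex set [1,13].

In this paper, we show that the critical scale is none of these. The worst spectral error tends to zero if $h=o(n^{-1/3}\log^{-5/6}n)$, and only if $h=O(n^{-1/3}\log^{1/6}n)$. For the upper bound, we separate the contribution of nearby points of the measure, which is analytic, from that of distant points, which acts as a cutoff to an almost convex set. Across one grid cell, convexity fails by about $nh^2$. The cutoff is insensitive to perturbations smaller than about $1/h$. These quantities balance when $nh^3\approx1$, and a random construction shows that the balance is attained.

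Several ingredients adapt known ideas. Counting crossings along a random curve is due to Kane [10], in the setting of polynomial threshold functions. Our anti-concentration lemma is modeled on the bounds for Gaussian maxima in [5,13]. The stable weights in the counterexample come from the random energy model [7,14].

The remaining sections are arranged as follows. Section 2 defines the error and reduces it to a quadrature problem. Section 3 states the results and derives the upper bounds. Section 4 gives the examples that prove the lower bounds. Technical proofs are collected in Appendix A.

## 2. Problem setup

Let $\mu$ be a compactly supported probability measure on $\mathbb R^n$. No density is assumed. The MGC kernel [3, Definition 3.1] is $\int e^{-|x-r|^2/\varepsilon}e^{-|y-r|^2/\varepsilon}d\mu(r)$. We take $\sqrt{\varepsilon/2}$ as the unit of length. Up to a constant factor, which the normalization removes, the kernel is then

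$$\tilde k(x,y)=\int\gamma_r(x)\gamma_r(y)\,d\mu(r),$$

where $\gamma$ is the standard Gaussian density and $\gamma_r=\gamma(\cdot-r)$.

The kernel domain is described by a measure $\omega_h$. For $h=0$ it is the Lebesgue measure, and for $h>0$ it is $h^n\sum_{y\in h\mathbb Z^n}\delta_y$. Set

$$\theta_h(r)\triangleq\int\gamma_r\,d\omega_h,\qquad \nu_h(x)\triangleq\int\tilde k(x,y)\,d\omega_h(y)=\int\gamma_r(x)\theta_h(r)\,d\mu(r).$$

The diffusion affinity operator $\tilde A_h$ acts on $L^2(\omega_h)$ with kernel $\tilde k(x,y)/\sqrt{\nu_h(x)\nu_h(y)}$. It factors as $\tilde A_h=B_hB_h^*$, where

$$B_h:L^2(\mu)\to L^2(\omega_h),\qquad B_hf=\nu_h^{-1/2}\,\big((f\mu)*\gamma\big).$$

The ratio $\gamma_r(y)/\nu_h(y)$ grows at most exponentially in $|y|$, uniformly for $r\in\operatorname{supp}\mu$, so $B_h$ is a Hilbert–Schmidt operator. As in [3, Proposition 3.2], the Cauchy–Schwarz inequality gives $\|B_h\|\le1$, and $B_h^*B_h\theta_h=\theta_h$. We denote the eigenvalues of $\tilde A_h$ by $1=\lambda_0^h\ge\lambda_1^h\ge\dots\ge0$.

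**Definition 2.1** (*Worst spectral error*). For $h>0$,

$$\mathcal E_n(h)\triangleq\sup_\mu\ \sup_{k}\ |\lambda_k^h-\lambda_k^0|\in[0,1],$$

where $\mu$ ranges over the compactly supported probability measures on $\mathbb R^n$.

The eigenvalues are unchanged when $\mu$ is multiplied by a constant, or replaced by $\mu\otimes\delta_0$ in a higher dimension. In particular, $\mathcal E_n(h)$ is nondecreasing in $n$. Throughout, $C$ and $c$ denote positive absolute constants, and $\ell\triangleq\log(1/h)$.

### 2.1. Reduction to quadrature

We use the following bound for the trapezoidal rule [15, Theorem 5.1]. Suppose that $g$ is analytic in the strip $|\operatorname{Im}z|<\tau$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $m$ on each horizontal line. Then $|h\sum_jg(jh)-\int g|\le2m/(e^{2\pi\tau/h}-1)$.

**Lemma 2.2.** *Let $0<\tau\le1$ and $q=e^{-2\pi\tau/h}$, with $nq\le1/10$. Let $F$ be continuous on $\mathbb R^n$. Suppose that in each variable, the others being real, $F$ extends analytically to $|\operatorname{Im}y_i|<\tau$ with $|F|\le K$. Then, for every $r$,*

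$$\Big|\int F\gamma_r\,d\omega_h-\int F\gamma_r\,d\omega_0\Big|\le6Knq.$$

**Proof.** In one dimension the error is at most $2Ke^{1/2}q/(1-q)\le4Kq$. In particular, each one-dimensional Gaussian has grid mass at most $1+4q$. Replacing sums by integrals one coordinate at a time gives the bound $4Knq(1+4q)^{n-1}\le6Knq$. $\square$

Taking $F=1$ and $\tau=1$, we obtain an absolute constant $h_0>0$ such that

$$\sup_r|\theta_a(r)-1|\le a^2\qquad\text{if } 0\le a\le h\le h_0\text{ and }n\le h^{-4}.\tag{2.1}$$

Under the hypothesis $nq\le1/10$, a union bound over the coordinates also gives

$$\int_{\|y-r\|_\infty\ge s}\gamma_r\,d\omega_a\le Cne^{-s^2/2},\qquad a\in\{0,h\}.\tag{2.2}$$

Let $\rho\triangleq\mu*\gamma$ and

$$Q_h(f)\triangleq\int\frac{((f\mu)*\gamma)^2}{\rho}\,d\omega_h=\int(B_hf)^2\,\frac{\nu_h}{\rho}\,d\omega_h.$$

Since $\nu_h/\rho$ is an average of $\theta_h$, we have $\big|Q_h(f)-\|B_hf\|^2\big|\le\sup|\theta_h-1|\,\|f\|^2$. The min–max principle now gives

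$$\sup_k|\lambda_k^h-\lambda_k^0|\le\|B_h^*B_h-B_0^*B_0\|\le\sup|\theta_h-1|+\sup_{\|f\|=1}|Q_h(f)-Q_0(f)|.\tag{2.3}$$

**Remark 2.3.** In [3], the kernel domain is compact. Under the conditions of (2.1), suppose that $\omega_0$ and $\omega_h$ are restricted to a bounding box of $\operatorname{supp}\mu$ with margin at least $4\sqrt\ell$. By (2.2) and the inequality $((f\mu)*\gamma)^2\le\rho\cdot((f^2\mu)*\gamma)$, this changes $\theta_a$ on $\operatorname{supp}\mu$, and $Q_a$ on unit vectors, by $O(h^4)$. The eigenvalues therefore change by $O(h^2)$, and the results below also apply to the finite matrices of [3].

## 3. Spectral accuracy of uniform grids

Theorem 3.1 shows that the grid is accurate for all measures when $nh^3$ is small, up to a logarithm. Theorem 3.2 shows that it fails completely when $nh^3$ is large.

**Theorem 3.1.** *For all $n\ge1$ and $0<h\le1/2$,*

$$\mathcal E_n(h)\le C\Big(nh^3\log^{5/2}\frac1h\Big)^{1/9}.$$

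**Theorem 3.2.** *For every $\eta>0$ there are $h_\eta,C_\eta>0$ with the following property. If $h\le h_\eta$ and $nh^3\ge C_\eta\log^{1/2}(1/h)$, then some compactly supported probability measure on $\mathbb R^n$ satisfies*

$$\lambda_1^0\le\eta\qquad\text{and}\qquad\lambda_1^h\ge1-\eta.$$

Proposition 3.3 gives the exact order of the error in a fixed dimension. Its two bounds are proved in Section 4.1 and Appendix A.1.

**Proposition 3.3.** *For all $n\ge1$ and $h>0$, we have $\frac18\min(h,1)\le\mathcal E_n(h)\le Cnh$.*

**Corollary 3.4.** *As $n\to\infty$, the error $\mathcal E_n(h_n)$ tends to zero if $h_n=o(n^{-1/3}\log^{-5/6}n)$, and only if $h_n=O(n^{-1/3}\log^{1/6}n)$. Moreover,*

$$\lim_{n\to\infty}\mathcal E_n(n^{-\alpha})=\begin{cases}0,&\alpha>1/3,\\ 1,&0<\alpha<1/3.\end{cases}$$

**Proof.** If $\mathcal E_n(h_n)\to0$, then $h_n\to0$ by Proposition 3.3. Theorem 3.2 with $\eta=1/4$ then gives $nh_n^3=O(\log^{1/2}(1/h_n))$, which implies the necessary condition. The other assertions follow by substitution in the two theorems. $\square$

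All our upper bounds are proved for the operator norm in (2.3). They therefore also control the isolated eigenspaces in $L^2(\mu)$, from which the diffusion coordinates are obtained by applying $B_h$.

### 3.1. Near and far parts of the measure

Fix a real $f$ with $\|f\|_{L^2(\mu)}=1$. Let $\mu_f\triangleq f^2\mu$ and $\sigma\triangleq\mu_f*\gamma$, and define

$$I_a[F]\triangleq\iint F(r,y)\,\gamma_r(y)\,d\omega_a(y)\,d\mu_f(r).$$

Only points $r\in\operatorname{supp}\mu$ with $f(r)\ne0$ matter in this integral. In all the cases below, $\theta_a\le2$.

Let $\langle\cdot\rangle_y$ denote the average over $r'$ with respect to the probability measure $\gamma_{r'}(y)d\mu(r')/\rho(y)$. Then $Q_a(f)=I_a[\langle f/f(r)\rangle_y]$. The function

$$J(r,y)\triangleq\big\langle(f/f(r))^2\big\rangle_y=\frac{\sigma(y)}{f(r)^2\rho(y)}$$

satisfies $I_a[J]\le\int\sigma\,d\omega_a\le2$. For $K\ge1$, let $g_r$ be the truncation of $f/f(r)$ to $[-K,K]$, and set $U(r,y)\triangleq\langle g_r\rangle_y$. Truncation changes a number $x$ by at most $x^2/K$. Hence,

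$$|Q_a(f)-I_a[U]|\le2/K,\qquad |U|\le\min(K,\sqrt J).\tag{3.1}$$

For $M\ge1$, we call $r'$ *near* $r$ if $\|r'-r\|_\infty\le M$, and *far* otherwise. Let $\rho_r^{\rm far}(y)\triangleq\int_{\rm far}\gamma_{r'}(y)d\mu(r')$. Let $U^{\rm near}(r,y)$ be the average $\langle g_r\rangle_y$ conditioned on $r'$ being near $r$. Then

$$|U-U^{\rm near}|\le2K\rho_r^{\rm far}/\rho.\tag{3.2}$$

Explicitly, $U^{\rm near}$ is the average of $g_r$ over the near points, with weights $e^{(r'-r)\cdot y-|r'|^2/2}d\mu(r')$. When one coordinate of $y$ has imaginary part less than $1/M$ in modulus, these weights have arguments in $[-1,1]$. Thus,

$$U^{\rm near}\text{ is analytic in }|\operatorname{Im}y_i|<1/M,\text{ where }|U^{\rm near}|\le K/\cos1\le2K.\tag{3.3}$$

If the weights of $\mu$ are not too uneven, the far part is negligible and much coarser grids suffice.

**Proposition 3.5.** *If $\mu$ is supported on finitely many points, each of mass at least $1/N$, and $h\le1$, then*

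$$\sup_k|\lambda_k^h-\lambda_k^0|\le C\sqrt{nN}\,\exp\big(-h^{-2/3}/16\big).$$

**Proof.** Take $M=h^{-1/3}$ and $p=nNe^{-M^2/8}$. We may assume that $p\le1/10$. Lemma 2.2 applies with $\tau=1/M$ and $nq\le p$. It gives $\sup|\theta_h-1|\le6p$ and $|I_h[U^{\rm near}]-I_0[U^{\rm near}]|\le12Kp$.

Since $\rho\ge\gamma_r/N$, we have $\gamma_r\rho_r^{\rm far}/\rho\le\min(\gamma_r,N\rho_r^{\rm far})$. Use the first bound where $\|y-r\|_\infty\ge M/2$, and the second elsewhere. By (2.2), $I_a[\rho_r^{\rm far}/\rho]\le Cp$ for $a\in\{0,h\}$. Eqs. (3.1) and (3.2) now give $|Q_h(f)-Q_0(f)|\le4/K+CKp$. Take $K=p^{-1/2}$ and apply (2.3). $\square$

### 3.2. Arbitrary measures

For an arbitrary measure, far points can be heavy enough to dominate $\rho$. We show that their effect is a cutoff that can be smoothed at the scale of the grid.

Let $\kappa\triangleq nh^3\ell^{5/2}$. In proving Theorem 3.1, we may assume that $\kappa\le1$ and that $h$ is below a small absolute constant. Then $n\le h^{-3}$, and (2.1) holds. Set

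$$\delta=\kappa^{2/9},\qquad M=\frac1{h\ell},\qquad t=h^2\ell,\qquad T=\frac{\kappa^{1/4}}{h\ell^{3/2}}.$$

These parameters satisfy

$$t\Big(\sqrt n+\frac nT\Big)\le2\delta^3,\qquad\frac{T\sqrt\ell}{M}\le\delta,\qquad e^{-T/2}\le h\le\delta.\tag{3.4}$$

Indeed, $t\sqrt n\le\kappa^{2/3}$, $tn/T=\kappa^{3/4}$, $T\sqrt\ell/M=\kappa^{1/4}$, and $T\ge h^{-1/4}\ell^{-3/2}\ge2\ell$.

The strength of the far part is measured by

$$\Lambda(r,y)\triangleq\log\frac{f(r)^2\rho_r^{\rm far}(y)}{\sigma(y)}\in[-\infty,\infty).$$

A *ramp* is a nonincreasing function $\chi:\mathbb R\to[0,1]$ with Lipschitz constant at most $1/T$, extended to $-\infty$ by its limit.

The proof of Theorem 3.1 rests on three lemmas, which are proved in Appendix A.2. The first shows that the grid integrates ramps of $\Lambda$ accurately. The second shows that $\Lambda$ is rarely of moderate size. The third shows that the resulting cutoff is close to its Gaussian smoothing, even at the grid points.

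**Lemma 3.6.** *For every ramp $\chi$, we have $|I_h[\chi(\Lambda)]-I_0[\chi(\Lambda)]|\le C\delta$.*

**Lemma 3.7.** *For $a\in\{0,h\}$, we have $I_a[\mathbf 1_{|\Lambda|\le T}]\le C\delta$.*

**Lemma 3.8.** *Let $w=\chi(\Lambda)$, where $\chi$ is the ramp that decreases linearly from $1$ at $-T$ to $0$ at $T$. Let $\bar w(r,y)=\mathbb E\,w(r,y+\xi)$, where $\xi\sim N(0,tI)$. Then $I_a[\,|w-\bar w|\,]\le C\delta$ for $a\in\{0,h\}$.*

**Proof of Theorem 3.1.** Observe that $e^\Lambda J=\rho_r^{\rm far}/\rho\le1$. Where $\Lambda>T$, we have $w=0$ and $|U|\le\sqrt J\le e^{-T/2}$. Where $\Lambda<-T$, we have $w=1$, and (3.2) gives $|U-U^{\rm near}|\le2Ke^{-T}J$. Therefore,

$$|U-U^{\rm near}\bar w|\le e^{-T/2}+2Ke^{-T}J+2K\mathbf 1_{|\Lambda|\le T}+K|w-\bar w|.$$

By (3.4) and Lemmas 3.7 and 3.8, $I_a[\,|U-U^{\rm near}\bar w|\,]\le CK\delta$ for $a\in\{0,h\}$.

Let $\tau=1/M=h\ell$. The function $\bar w$ is a Gaussian convolution of a function with values in $[0,1]$, so it is entire in each coordinate. Moreover,

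$$|\bar w|\le e^{\tau^2/2t}=h^{-1/2}\ \text{ for }|\operatorname{Im}y_i|<\tau,\qquad ne^{-2\pi\tau/h}=nh^{2\pi}\le h^3.\tag{3.5}$$

Lemma 2.2 and (3.3) give $|I_h[U^{\rm near}\bar w]-I_0[U^{\rm near}\bar w]|\le CKh^2$. Together with (3.1), this yields

$$|Q_h(f)-Q_0(f)|\le4/K+CK\delta.$$

Take $K=\delta^{-1/2}$. Then (2.1) and (2.3) give $\mathcal E_n(h)\le C\delta^{1/2}=C\kappa^{1/9}$. $\square$

## 4. Geometric examples

In this section, we prove the lower bounds. The first example places one sharp boundary next to a grid point. The second produces a cluster that is present on the grid and absent in the continuum. The measures are left unnormalized.

### 4.1. Two points of unequal weight

Let $n=1$, $b\notin h\mathbb Z$, and $\mu=\delta_0+e^{L^2/2-Lb}\delta_L$ with $L\in h\mathbb Z$. For $a\in\{0,h\}$, we have $\theta_a(L)=\theta_a(0)$. The operator $\tilde A_a$ has rank two, and its trace is

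$$1+\lambda_1^a=\frac1{\theta_a(0)}\int\big(u\gamma_0+(1-u)\gamma_L\big)\,d\omega_a,\qquad u(y)=\frac1{1+e^{L(y-b)}}.$$

Since $u\gamma_L\le e^{Lb-L^2/2}\gamma_0$, letting $L\to\infty$ gives $\lambda_1^a\to\theta_a(0)^{-1}\int_{y<b}\gamma\,d\omega_a$. For $a=0$, this limit is continuous in $b$. For $a=h$, it jumps by $h\gamma(0)/\theta_h(0)$ as $b$ crosses zero. Since $\theta_h(0)\le1+h\gamma(0)$,

$$\mathcal E_n(h)\ge\mathcal E_1(h)\ge\frac{h}{2(\sqrt{2\pi}+h)}\ge\frac18\min(h,1).$$

This is the lower bound in Proposition 3.3.

### 4.2. A cluster that exists only on the grid

We construct a Gaussian mixture that is much smaller than a reference density at most grid points, and much larger at most other points. The construction starts from a one-dimensional function with a small corner at each grid point. Let $R$ be the least multiple of $h$ that is at least $5\sqrt\ell$.

**Lemma 4.1.** *There are absolute constants $c_1>0$ and $C_1\ge1$ such that the following holds for small $h$, with $D=C_1/h$ and $\beta=1/(2RD)$. There are finitely many functions $\psi_\alpha$, each a nonnegative combination of $1$, $e^{Dy}$ and $e^{-Dy}$, such that $W=\sum_\alpha\psi_\alpha^\beta$ satisfies*

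$$\begin{aligned}\log W(y)-\beta y^2/4&\ge c_1\beta h\operatorname{dist}(y,h\mathbb Z),&&y\in[-R,R],\\ \log W(y)-\beta y^2/4&\le c_1\beta h^2/10,&&y\in[-R,R]\cap h\mathbb Z.\end{aligned}$$

**Proof.** Let $b=\beta D=1/(2R)$ and $E(y)=e^{\beta y^2/4}$. Note that $\beta R^2\to0$ as $h\to0$, uniformly in $C_1\ge1$. On $[0,R]$, regard $E$ as a function of $v=e^{by}\in[1,\sqrt e]$. Its first derivative vanishes at $v=1$, and its second derivative is

$$\frac{E''-bE'}{b^2v^2}=\frac{\beta E}{b^2v^2}\Big(\frac12+\frac{\beta y^2}4-\frac{by}2\Big)\in\Big[\frac{\beta}{4eb^2},\frac\beta{b^2}\Big].$$

Interpolate it linearly in $v$ at the nodes $v_j=e^{bjh}$, whose spacings lie in $[bh,2bh]$, and extend the result evenly in $y$. Since $(v-v_j)_+=v_j(e^{b(y-jh)_+}-1)$, the interpolant has the form

$$W_0(y)=1+\sum_{0\le j<R/h}\ \sum_\pm a_j\big(e^{b(\pm y-jh)_+}-1\big),\qquad0<a_j\le\frac{C\beta h}b=\frac{Ch}D.$$

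On $[-R,R]$, it equals $E$ at the grid points, and the lower bound on the second derivative gives $W_0-E\ge c\beta h\operatorname{dist}(y,h\mathbb Z)$. Define

$$W(y)=\Big(1-2\sum_ja_j\Big)+\sum_{j,\pm}a_j\big(1+e^{D(\pm y-jh)}\big)^\beta.$$

The constant term is positive because $\sum_ja_j\le CR/D\to0$. Hence, $W$ has the required form. We have

$$e^{bx_+}\le(1+e^{Dx})^\beta\le e^{bx_+}\big(1+\beta e^{-D|x|}\big).$$

Thus $W\ge W_0$ everywhere. At the grid points of $[-R,R]$, summing a geometric series gives $W-W_0\le C\beta h/D=C\beta h^2/C_1$. Since $1\le E\le2$ on this interval, both assertions follow when $C_1$ is large enough. $\square$

**Proof of Theorem 3.2.** It suffices to consider a sequence with $h\to0$ and $nh^3/\sqrt\ell\to\infty$, and to find measures with $\lambda_1^0\to0$ and $\lambda_1^h\to1$. Examples embed in higher dimensions, so we may assume that $n\le h^{-4}$. Let $d=n-1$ and $\Gamma=c_1\beta h^2d/20$. Then $\Gamma\ge c\,dh^3/\sqrt\ell\to\infty$.

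*Step 1: a random mixture.* Let $p(y)=2^{-d/2}e^{|y|^2/4}\gamma(y)$ be the density of $N(0,2I_d)$. For multi-indices $\alpha=(\alpha_1,\dots,\alpha_d)$, let $S_\alpha$ be independent positive stable variables with $\mathbb Ee^{-\lambda S_\alpha}=e^{-\lambda^\beta}$. Such variables exist for $0<\beta<1$ [9, Section XIII.6]. Define

$$H(y)=e^{-3\Gamma/\beta}\,2^{-d/2}\,\gamma(y)\sum_\alpha S_\alpha\prod_{i=1}^d\psi_{\alpha_i}(y_i).$$

Since $\gamma(y)e^{r\cdot y}=e^{|r|^2/2}\gamma_r(y)$, we have $H=\mu_H*\gamma$ for a finite measure $\mu_H$ on $\{0,\pm D\}^d$. By independence,

$$\mathbb E\,e^{-\lambda H(y)/p(y)}=\exp\big(-\lambda^\beta e^{P(y)-3\Gamma}\big),\qquad P(y)=\sum_{i=1}^d\Big(\log W(y_i)-\frac{\beta y_i^2}4\Big).\tag{4.1}$$

Let $\Theta=e^{1/\beta}$ and $y\in[-R,R]^d$. If $y$ is a grid point, then $P(y)\le2\Gamma$. Eq. (4.1) with $\lambda=\Theta$ and Markov's inequality give

$$\mathbb P\big(H(y)>p(y)/\Theta\big)\le2e^{1-\Gamma}.$$

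If instead $\sum_i\operatorname{dist}(y_i,h\mathbb Z)\ge dh/5$, then $P(y)\ge4\Gamma$, and $\lambda=1/\Theta$ gives

$$\mathbb P\big(H(y)<\Theta p(y)\big)\le e\exp(-e^{\Gamma-1}).$$

Under both $p\,\omega_h$ and $p\,\omega_0$, the complement of $[-R,R]^d$ has mass at most $Cde^{-R^2/4}\to0$. Under $p\,\omega_0$, the variables $\operatorname{dist}(y_i,h\mathbb Z)/h$ are independent and bounded, with mean tending to $1/4$. Their sum therefore exceeds $d/5$ with probability tending to one. By Fubini's theorem, we can fix a realization of $H$ such that

$$\int\min(p,H)\,d\omega_h\to0,\qquad\zeta^2\triangleq\int_{\{H<\Theta p\}}p\,dy\to0.\tag{4.2}$$

*Step 2: the measure.* Let $G$ be the compact set of $r\in[-R,R]^d$ for which $\int_{\{H<\Theta p\}}\gamma_r\,dy\le\zeta$. Since $p=\gamma*\gamma$, Markov's inequality gives $\int_G\gamma\to1$.

Write points of $\mathbb R^n$ as $(y,z)$, and let $s=(2\beta)^{-1/2}$, which tends to infinity. Set $\mu=\mu_1+\mu_2+\mu_3$, where

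$$\mu_1=(\mathbf 1_G\gamma\,dr)\otimes\delta_0,\qquad\mu_2=\mu_H\otimes\delta_s,\qquad\mu_3=e^{L^2/2-Ls/2}\,\delta_{(0,L)}.$$

The height $L$ is chosen last, as large as needed for each member of the sequence. The densities $\rho_i=\mu_i*\gamma$ satisfy

$$\rho_1\le p(y)\gamma(z),\qquad\rho_2=H(y)\gamma(z)e^{sz-s^2/2},\qquad\rho_3=\gamma(y)\gamma(z)e^{L(z-s/2)}.$$

*Step 3: the continuous spectrum.* For $i=1,2$, let

$$\eta_i=\sup_{r\in\operatorname{supp}\mu_i}\int\frac{\rho_i}\rho\,\gamma_r\,d\omega_0.$$

If $f$ is supported on $\operatorname{supp}\mu_i$, then $((f\mu)*\gamma)^2\le\rho_i\cdot((f^2\mu)*\gamma)$, so $\|B_0f\|^2\le\eta_i\|f\|^2$.

Where $H\ge\Theta p$ and $|z|\le s/2$, we have $\rho_1/\rho_2\le e^{s^2}/\Theta=\Theta^{-1/2}$. Hence, $\eta_1\le\zeta+2e^{-s^2/8}+\Theta^{-1/2}\to0$. As $L\to\infty$, the ratio $\rho_2/\rho$ tends to zero on $\{z>s/2\}$. The measure $\mu_2$ has finitely many atoms, all at height $s$, so $\eta_2\le2e^{-s^2/8}$ for large $L$.

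On the hyperplane of functions that vanish at $(0,L)$, the triangle inequality gives $\|B_0f\|^2\le(\eta_1+\eta_2)\|f\|^2$. Therefore, $\lambda_1^0\le\eta_1+\eta_2\to0$.

*Step 4: the grid spectrum.* Let $f$ be the indicator of $\operatorname{supp}\mu_1$, so that $\|f\|^2\to1$. Then

$$Q_h(f)=\int\frac{\rho_1^2}\rho\,d\omega_h\ge\int\rho_1\,d\omega_h-\int\min(\rho_1,\rho_2+\rho_3)\,d\omega_h.$$

The first integral on the right tends to one by (2.1). The second is at most

$$\int_{z\ge s/2}p(y)\gamma(z)\,d\omega_h+\int\min(p,H)(y)\,\gamma(z)\,d\omega_h+\int_{z<s/2}\rho_3\,d\omega_h.$$

These three terms tend to zero, respectively because $s\to\infty$, by (4.2), and by dominated convergence as $L\to\infty$. Thus $\|B_hf\|^2\to1$. Since $\theta_h$ is a top eigenvector of $B_h^*B_h$,

$$\|B_hf\|^2\le\frac{\langle f,\theta_h\rangle^2}{\|\theta_h\|^2}+\lambda_1^h\|f\|^2\le\frac C{\mu(\mathbb R^n)}+\lambda_1^h.$$

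The mass $\mu(\mathbb R^n)$ tends to infinity with $L$, so $\lambda_1^h\to1$. $\square$

## 5. Conclusion

A single uniform grid reproduces the whole MGC spectrum of every compactly supported measure, provided that it is fine enough. In the original units, the critical mesh is $\sqrt\varepsilon\,n^{-1/3}$, up to logarithms. Above this scale, the grid can report an almost isolated cluster for a measure whose continuous diffusion has no slow mode, although all the degrees are accurate. By Proposition 3.5, for a finitely supported measure near this scale, such a failure requires extremely small weights.

Two gaps remain. The necessary and sufficient conditions in Corollary 3.4 differ by a factor of $\log n$, and we do not claim that the power $1/9$ in Theorem 3.1 is optimal.

## Appendix A. Technical proofs

### A.1. Proof of the upper bound in Proposition 3.3

We may assume that $nh\le h_0$. Let $\|f\|=1$, $G=(f\mu)*\gamma$, $F=G^2/\rho$ and $\psi=\log\rho$. Then $0\le F\le\sigma$, with $\sigma$ as in Section 3.1. Fix a line parallel to the $i$-th axis. All derivatives and integrals below are taken along this line, and $m=\int\sigma$.

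We have $F'=2GG'/\rho-F\psi'$. Let $\sigma_2(y)$ be the integral of $(y_i-r_i)^2\gamma_r(y)$ with respect to $\mu_f$. The Cauchy–Schwarz inequality gives $|2GG'/\rho|\le\sigma+\sigma_2$, and hence $\int|2GG'/\rho|\le2m$.

Since $\psi''\ge-1$, the function $V=\tanh\psi'$ satisfies $1+V'\ge0$. Integration by parts gives

$$\int F\psi'V\le2m+\int FV'\le2m+\int\sigma(1+V')\le3m+\int|\sigma'|\le4m.$$

Because $|x|\le1+x\tanh x$, it follows that $\int F|\psi'|\le5m$ and $\int|F'|\le7m$. The Riemann sum of $F$ on the line is thus within $7mh/2$ of its integral. Replacing one coordinate at a time gives $|Q_h(f)-Q_0(f)|\le Cnh$. The bound follows from (2.1) and (2.3). $\square$

### A.2. Proofs of Lemmas 3.6–3.8

We first record two estimates that express the approximate convexity of $\Lambda$. The logarithm of a Laplace transform is convex. Hence, $\varphi\triangleq\log(\sigma/\gamma)$ is convex, and $\Lambda(r,\cdot)+\varphi$ is either convex or identically $-\infty$. Let

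$$\Delta_v(y)\triangleq\varphi(y+v)+\varphi(y-v)-2\varphi(y)\ge0.$$

From $\log x\le x-1$, we get

$$\Delta_v(y)\le\frac{\sigma(y+v)+\sigma(y-v)}{\sigma(y)}-2+|v|^2.$$

Integration against $\sigma\,\omega_a$, together with (2.1), yields

$$I_a[\Delta_v]\le2|v|^2+4a^2,\qquad0\le a\le h.\tag{A.1}$$

On the segment from $y$ to $y+v$, the function $\varphi$ exceeds its tangent at $y$ by an amount in $[0,\Delta_v(y)]$. On this segment, therefore, $\Lambda$ lies between $\Lambda^*-\Delta_v(y)$ and $\Lambda^*$ for some convex $\Lambda^*$. For any ramp $\chi$, the function $\chi(\Lambda^*)$ is unimodal, so its total variation is at most $2$. Consequently, $w=\chi(\Lambda)$ satisfies

$$\sum_{j=0}^{m-1}\big|w(r,y+(j+1)\xi)-w(r,y+j\xi)\big|\le2+\frac mT\,\Delta_{m\xi}(y)\tag{A.2}$$

for all $\xi\in\mathbb R^n$ and all integers $m\ge1$.

**Proof of Lemma 3.6.** We compare the meshes $a$ and $a/2$ for $0<a\le h$. Let $\epsilon_a=a^2(\sqrt n+n/T)$ and $m=\lceil\epsilon_a^{-1/3}\rceil$. Then $\epsilon_a\le2\delta^3$ and $ma\le2$.

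Let $\xi$ have independent coordinates, equal to $0$ with probability $1/2$ and to each of $\pm a/2$ with probability $1/4$. For $0\le j\le m$, set

$$A_j=\mathbb E\,I_a[w(r,y+j\xi)].$$

Let $a_j=a$ for even $j$ and $a_j=a/2$ for odd $j$. The convolution of $\gamma_r\omega_a$ with the law of $j\xi$ is a product measure on $a_j\mathbb Z^n$. Put $b=ja/2\le1$ and $z=y_i-r_i$. The density of its $i$-th factor, relative to the corresponding factor of $\gamma_r\omega_{a_j}$, is

$$1+\alpha\big(e^{-b^2/2}\cosh bz-1\big).$$

Here $\alpha=1/2$ for even $j$. For odd $j$, we have $\alpha=0$ on $a\mathbb Z$ and $\alpha=1$ on $a\mathbb Z+a/2$. In every case, the density differs from $1$ by at most $b^2\cosh z$.

All these factors have mass $1+O(e^{-2\pi/a})$. After normalization, the $\chi^2$-divergence in each coordinate is at most $Cm^4a^4$, and so is the relative entropy. Additivity of relative entropy, Pinsker's inequality and (2.1) give

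$$|A_j-I_{a_j}[w]|\le C\sqrt n\,m^2a^2.$$

On the other hand, (A.1) and (A.2) give

$$\frac1m\sum_{j<m}|A_{j+1}-A_j|\le\frac4m+\frac{Cm^2a^2n}T.$$

Consecutive indices correspond to the two different meshes. Hence,

$$|I_a[w]-I_{a/2}[w]|\le C\big(1/m+m^2\epsilon_a\big)\le C\epsilon_a^{1/3}.$$

Sum this estimate over $a=h,h/2,h/4,\dots$, keeping $w$ fixed. The sum is at most $C\delta$. Finally, $I_a[w]\to I_0[w]$ as $a\to0$, because $w$ is bounded and continuous in $y$. $\square$

**Proof of Lemma 3.7.** Fix $r$ with $\rho_r^{\rm far}\not\equiv0$; the other points do not contribute. In this proof, $\langle\cdot\rangle$ is the average $\langle\cdot\rangle_y$ conditioned on $r'$ being far. For $z=r'-r$, let $e(z)$ be the first signed coordinate vector such that $e(z)\cdot z=\|z\|_\infty$. The vector field $V(y)=\langle e(z)\rangle$ is smooth, and $\|V\|_1\le1$ at every point. Differentiating the weights gives

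$$\operatorname{div}V=\langle\|z\|_\infty\rangle-V\cdot\langle z\rangle\ge0,\qquad\nabla\Lambda=\langle z\rangle-(y-r)-\nabla\log\sigma.$$

Since $\|z\|_\infty>M$, it follows that

$$M\le\operatorname{div}V+V\cdot\nabla\Lambda+\|y-r\|_\infty+\|\nabla\log\sigma(y)\|_\infty.\tag{A.3}$$

Let $b_n=\int\|y\|_\infty\gamma(y)\,dy$, so that $b_n\le\sqrt{2\log2n}\le C\sqrt\ell$. Let $S(x)=(1+e^{-x})^{-1}$. For $g=1$ and for $g=S(\Lambda/T)$, Gaussian integration by parts gives

$$\int\operatorname{div}(gV)\,\gamma_r\,dy=\int gV\cdot(y-r)\,\gamma_r\,dy\le b_n.$$

It is justified because compactness of $\operatorname{supp}\mu$ makes all the derivatives bounded. Using $\operatorname{div}V\ge0$, we obtain

$$\int\operatorname{div}V\,\gamma_r\,dy\le b_n,\qquad\int S'(\Lambda/T)\,V\cdot\nabla\Lambda\,\gamma_r\,dy\le Tb_n.$$

Also, $I_0[\|\nabla\log\sigma(y)\|_\infty]=\int\|\nabla\sigma(y)\|_\infty\,dy\le b_n$. Multiply (A.3) by $S'(\Lambda/T)\in[0,1]$ and integrate. This gives $M\,I_0[S'(\Lambda/T)]\le(T+3)b_n$. By (3.4),

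$$I_0[\mathbf 1_{|\Lambda|\le2T}]\le CT\sqrt\ell/M\le C\delta.$$

For the grid, let $\chi_1$ and $\chi_2$ be the ramps that fall linearly from $1$ to $0$ on $[T,2T]$ and on $[-2T,-T]$, respectively. Then $\mathbf 1_{[-T,T]}\le\chi_1-\chi_2\le\mathbf 1_{[-2T,2T]}$, and Lemma 3.6 completes the proof. $\square$

**Proof of Lemma 3.8.** We use the bound $C\sqrt n\,|u/v-1|$ on the total variation distance between $N(0,uI_n)$ and $N(0,vI_n)$, which follows from Pinsker's inequality. The first argument of $w$ is omitted.

*Step 1: stability in the continuum.* Let $(X,Y)$ have the law that defines $I_0$. Let $\xi,\xi'\sim N(0,tI)$ be independent of each other and of $(X,Y)$. Set $Y_j=Y+j\xi$ and $m=\lceil1/\delta\rceil$. By (A.1), (A.2) and (3.4), some $j<m$ satisfies

$$\mathbb E|w(Y_{j+1})-w(Y_j)|\le\frac2m+\frac{2m^2nt}T\le C\delta.$$

Let $Y'_{j+1}$ be a conditionally independent copy of $Y_{j+1}$ given $(X,Y_j)$. The triangle inequality gives $\mathbb E|w(Y_{j+1})-w(Y'_{j+1})|\le C\delta$.

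Given $X$, the half-sum and the half-difference of $Y_{j+1}$ and $Y'_{j+1}$ are independent isotropic Gaussians with means $X$ and $0$. Their variances per coordinate are

$$1+(j+1)^2t-\frac t{2(1+j^2t)}\qquad\text{and}\qquad\frac t{2(1+j^2t)}.$$

For the pair $(Y+\xi,Y+\xi')$, the same formulas hold with $j=0$. The corresponding variances differ by factors $1+O(m^2t)$, so the two laws are within $C\sqrt n\,m^2t\le C\delta$ in total variation. Hence, $\mathbb E|w(Y+\xi)-w(Y+\xi')|\le C\delta$.

Given $X$, the laws of $Y$ and $Y+\xi$ are also within $C\delta$. Since $w(1-w)\le\mathbf 1_{|\Lambda|\le T}$, Lemma 3.7 now gives

$$I_0[\bar w(1-\bar w)]=\mathbb E\big[w(Y+\xi)(1-w(Y+\xi'))\big]\le C\delta,\qquad|I_0[w-\bar w]|\le C\delta.\tag{A.4}$$

*Step 2: passage to the grid.* By (3.5), Lemma 2.2 applies to $\bar w$ and to $\bar w(1-\bar w)$, with error $O(h^2)$. Lemma 3.6 applies to $w$. Therefore, both bounds in (A.4) also hold with $I_h$ in place of $I_0$.

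*Step 3: a pointwise comparison.* Convexity of $\Lambda+\varphi$ gives $\Lambda(y)\le\max_\pm\Lambda(y\pm\xi)+\Delta_\xi(y)$. Thus,

$$w(y)\ge\min_\pm w(y\pm\xi)-\frac{\Delta_\xi(y)}T\ge w(y+\xi)+w(y-\xi)-1-\frac{\Delta_\xi(y)}T.$$

Averaging over $\xi$ gives $w\ge2\bar w-1-\mathbb E\Delta_\xi/T$. Since also $w\ge0$,

$$(\bar w-w)_+\le\min(\bar w,1-\bar w)+\frac{\mathbb E\Delta_\xi}T\le2\bar w(1-\bar w)+\frac{\mathbb E\Delta_\xi}T.$$

By Steps 1 and 2, (A.1) and (3.4), the right-hand side has $I_a$-integral at most $C\delta$ for $a\in\{0,h\}$. The lemma follows from the identity $|w-\bar w|=(w-\bar w)+2(\bar w-w)_+$. $\square$
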